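# When a Seed Suffices: Key Rates of Interactive Decentralized Secure Aggregation with Heterogeneous Security Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized secure aggregation, $K$ honest-but-curious users with independent uniform inputs each compute the sum of the inputs. Under heterogeneous security constraints, only prescribed sets of inputs must be hidden from prescribed coalitions. Li, Zhang and Caire found the least source key rate when every user broadcasts once. We ask how much of this key is still needed if the users may use their pairwise links privately and over many rounds.

When any $s$ inputs are protected against any $t$ users, with $s+t\le K-1$, we determine the optimal region of communication, source key and local randomness rates. With no local randomness and no extra communication, the optimal key rate falls from $s+t$ to $(s+t)(s+2t+1-K)^+/K$. It vanishes exactly when $K\ge s+2t+1$, and then a seed of fixed size gives perfect security for arbitrarily long inputs. For one protected group of $p$ users and coalitions of up to $t\le K-2$ users, a seed suffices exactly when $K\ge p+t+1$. For arbitrary security and collusion sets, we give a scheme whose key rate is always below the broadcast optimum. The schemes use the messages of one block as the keys of the next. The converses cover nonlinear protocols with any number of rounds.

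## I. Introduction

In federated learning, users train a common model by repeatedly adding their local updates [2]. Secure aggregation lets them do so without disclosing the individual updates [3]. In the decentralized version there is no server, so every user both receives the sum and is a potential adversary.

Information-theoretic work on this problem measures the cost of perfect security in communication and randomness. If each user sends one message and all inputs are protected, a dealer must supply $K-1$ key symbols per input symbol, with a server [4] or without one [5]. Li, Zhao and Sun [6] reduced this cost by protecting only specified sets of inputs against specified coalitions. Li, Zhang and Caire [1] solved the corresponding problem for decentralized secure aggregation (DSA), and [7] treats several servers. The optimal rate in [1] is an integer plus, in some cases, the value of a linear program. It is always at least 1.

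Another line of work studies interactive summation over private links with all inputs protected [8]–[11]. Its closest result is due to Sun [12], who determined the capacity region without a dealer. In particular, he showed that the least total randomness rate against $t$ colluders is $t(K-1)/(K-t)$. Yi, Zhu, Wan and Tang [13] solved a related problem in which the users first exchange keys and then report to a server.

The network of [1] connects every pair of users, but its protocols use these connections only for one simultaneous broadcast. This raises a question. Is the key rate of [1] the price of the security constraints, or the price of showing every message to every user? A private message is known to its two endpoints and may be unknown to a coalition, so it can later serve as a key. Moreover, heterogeneous security allows some information about the inputs to leak, so the inputs themselves can replenish the secrecy of the messages. We therefore keep the inputs, the dealer and the security constraints of [1], and allow private links and interaction.

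The main difficulty is the converse. With full security, one can average over the links inside each honest set, as in [12]. With partial security, the links between unprotected honest users are neither seen by the coalition nor required to be secret, and the same randomness may travel on many links. The analogous averaging bound is then not tight.

Our contributions are as follows.

- When any $s$ inputs are protected against any $t$ users, we find the complete rate region. The randomness rate can be zero exactly when $K\ge s+2t+1$.
- For arbitrary security and collusion sets, we reduce the key rate of [1] by an explicit factor at the same communication rate. For a single protected group and all coalitions up to a given size, we show that the resulting condition for zero rate is also necessary.
- We prove an entropy inequality for interactive protocols by splitting the links across a cut along a staircase. It extends the three-party inequality of Data, Prabhakaran and Prabhakaran [14], and it accounts for the dealer's key.

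The schemes combine several known ideas: cancelling pairwise masks [3], independent data acting as masks [6], [15], chaining keys between blocks [16], spanning-tree packing [17], and varying the aggregation route between coordinates [12].

## II. Problem Statement and Definitions

There are $K\ge3$ users, indexed by $[K]=\{1,\dots,K\}$. User $k$ holds a uniform input $W_k\in\mathbb F_q^L$, and $W_\Sigma=\sum_kW_k$. A dealer draws a source key $Z$ of $L_Z$ symbols and gives user $k$ a function $Z_k$ of it. User $k$ may also have local randomness $N_k$, and the $N_k$ have total length $L_N$. The variables $W_1,\dots,W_K,N_1,\dots,N_K,Z$ are mutually independent. Entropies are in $q$-ary units. We write $W_A=(W_k)_{k\in A}$, and similarly for other variables.

A protocol is a finite sequence of messages. The sender, recipients and length of each message are fixed in advance, and only the sender and the recipients see it. A message is a function of its sender's input, key, local randomness and previously received messages. The *view* $V_k$ consists of $W_k,Z_k,N_k$ and all messages received by user $k$. We require

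$$\text{[Correctness]}\qquad H(W_\Sigma\mid V_k)=0\quad\text{for all }k\in[K].\tag{1}$$

As in [1], a *pattern* consists of two families of subsets of $[K]$, both closed under taking subsets. These are the security sets $\boldsymbol{\mathcal S}$, not all empty, and the collusion sets $\boldsymbol{\mathcal T}$. A *coalition* is a set $C=T\cup\{u\}$ with $T\in\boldsymbol{\mathcal T}$ and $u\in[K]$. Coalition sizes thus include the observing user $u$. For every $S\in\boldsymbol{\mathcal S}$ and every coalition $C$, we require

$$\text{[Security]}\qquad I(W_S;V_C\mid W_\Sigma,W_C,Z_C,N_C)=0.\tag{2}$$

Let $L_X$ be the total length of the messages. As in [1], a message is counted once however many users receive it. Our schemes broadcast only the sum, and each of their other messages has one recipient. The rates are

$$R_X=\frac{L_X}{KL},\qquad R_Z=\frac{L_Z}{L},\qquad R_N=\frac{L_N}{L}.$$

A triple is achievable if some protocol satisfying (1) and (2) has rates no larger. The optimal region $\mathcal R^*$ is the closure of the set of achievable triples.

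The model of [1] is the special case with $L_N=0$ and one simultaneous broadcast by all users. Its optimal rates are $R_X=1$ and a key rate that we denote by $R_{\rm bc}$.

### A. Auxiliary Definitions

**Definition 1 (Proper pair).** A nonempty $S\in\boldsymbol{\mathcal S}$ and a coalition $C$ form a *proper pair* if $S\cap C=\emptyset$ and the remainder $U=[K]\setminus(S\cup C)$ is nonempty.

For a correct protocol, (2) is equivalent to

$$H(W_S\mid V_C)=|S|L\quad\text{for every proper pair }(S,C).\tag{3}$$

Indeed, for a proper pair the conditioning variables in (2) are independent of $W_S$ and are determined by $V_C$. For any other pair, we may delete the members of $C$ from $S$ without changing (2). If $S\cup C=[K]$, we may delete one more user, whose input is determined by the sum and the other inputs.

**Definition 2 (Two families of patterns).** In both families, the coalitions are all nonempty sets of at most $t$ users.

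- In the *$(s,t)$ threshold pattern*, $\boldsymbol{\mathcal S}$ consists of all sets of at most $s$ users. We assume $s,t\ge1$ and $s+t\le K-1$.
- In the *$(p,t)$ group pattern*, $\boldsymbol{\mathcal S}$ consists of all subsets of one set $P$ of $p\ge1$ users. We assume $1\le t\le K-2$.

By [1, Theorem 1], the threshold pattern has $R_{\rm bc}=s+t$. The group pattern has $R_{\rm bc}=p+t/(K-p-t)$ when $p+t\le K-1$, and $R_{\rm bc}=K-1$ otherwise.

**Definition 3 (Link variables).** Let $M_{jk}=M_{kj}$ consist of the messages sent by one of $j,k$ and received by the other. For a set $F$ of links, let $M_F=(M_e)_{e\in F}$, and let $M$ denote all messages. Let $\partial B$ be the set of links with exactly one end in $B$. Finally, put

$$Y_k=\big(Z_k,(M_{jk})_{j\ne k}\big).$$

**Definition 4 (Budget).** The *budget* of a rate triple is

$$\Lambda=\min\{KR_X-1,\;K-1+R_N\}.$$

The budget bounds the entropy of the messages given the sum and the dealer's key. Its first term comes from the length of the messages, and its second from the available randomness.

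Two examples will illustrate the proofs.

**Example 1.** Let $K=5$, with the $(1,2)$ threshold pattern. Here $R_{\rm bc}=3$.

**Example 2.** Let $K=4$, with the $(1,1)$ threshold pattern. Here $R_{\rm bc}=2$.

## III. Results

All results hold over every finite field. We say that *a seed suffices* if, for arbitrarily large $L$, there are protocols with $R_X=1$, $L_N=0$, and $L_Z$ bounded independently of $L$.

**Theorem 1.** *For the $(s,t)$ threshold pattern, let $\tau=(s+2t+1-K)^+$. Then*

$$\mathcal R^*=\left\{(R_X,R_Z,R_N)\in\mathbb R_{\ge0}^3:\ R_X\ge1,\quad \frac{R_Z}{s+t}+\frac{K-\tau}{K(K-1)}\,\Lambda\ge1\right\}.\tag{4}$$

*A seed suffices if and only if $K\ge s+2t+1$.*

**Case $K\ge s+2t+1$.** The triple $(1,0,0)$ is optimal. For instance, among 100 users, any 19 inputs can be protected against any 40 users at key rate 0, whereas $R_{\rm bc}=59$. The seed cannot be omitted. With no key and no local randomness, the first nonconstant message would reveal information about its sender's input.

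**Case $K\le s+2t$.** The trade-off has two corner points.

- If there is no local randomness, as in [1], or if $R_X=1$, the least key rate is
$$R_Z=\frac{(s+t)(s+2t+1-K)}{K}.$$
This is $3/5$ in Example 1. For $K=100$, $s=1$ and $t=50$, it is $1.02$ instead of $51$.
- If $R_Z=0$, the least local randomness rate is $R_N=\tau(K-1)/(K-\tau)$, attained with $R_X=1+R_N/K$. Full security corresponds to $s=K-1-t$, where $\tau=t$ and we recover the total randomness rate of [12]. In general, protecting any $s$ inputs against $t$ users takes as much local randomness as protecting all inputs against $\tau$ users.

Both private links and interaction are needed for these gains. With only one of them, the key rate remains $s+t$ (Remark 1).

**Theorem 2.** *Consider any pattern. Let $P\subseteq[K]$ contain every security set, and let*

$$\kappa=\max_{(S,C)\ \mathrm{proper}}\big(|C|+|(S\cup C)\cap P|\big).$$

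*Then*

$$\left(1,\ \frac{(\kappa+1-K)^+}{|P|}\,R_{\rm bc},\ 0\right)\in\mathcal R^*.$$

*The factor multiplying $R_{\rm bc}$ is at most $1-1/|P|$. If $\kappa\le K-1$, a seed suffices.*

In the notation of [1], we may take $P=\overline{\mathcal S}$, and then $|(S\cup C)\cap P|\le a^*$. So a seed suffices whenever $a^*+\max_C|C|\le K-1$. This covers Example 2 of [1], whose key rate falls from 3 to 0. By Theorem 1, the bound of Theorem 2 is exact for threshold patterns. Its condition for a seed is also exact for group patterns.

**Theorem 3.** *For the $(p,t)$ group pattern, a seed suffices if and only if $K\ge p+t+1$. If $K\le p+t$, put*

$$\Lambda^\circ=p\cdot\min\left\{\frac{2K-p-1}{K-t},\ \frac{K-1}{K-t-1}\right\}.$$

*In that case, $(R_X,0,R_N)\in\mathcal R^*$ if and only if $\Lambda\ge\Lambda^\circ$, and every triple in $\mathcal R^*$ with $R_N=0$ has $R_Z\ge1/K$.*

## IV. Converse Proofs

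Fix a protocol, and let $R_X,R_Z,R_N$ be its rates. We condition on the sum throughout and write

$$\mathsf H(\,\cdot\mid\cdot\,)=\frac1LH(\,\cdot\mid\cdot\,,W_\Sigma).$$

The corresponding mutual information is $\mathsf I$.

### A. Converse Proof of Example 1 without a Dealer

We use two facts from Lemma 1 below. The variable $Y_k$ determines $W_k$, and the two sides of a cut are independent given the messages that cross it.

Let $B=\{1,2\}$, and split $\partial B$ into $F=\{13,23,24\}$ and $F'=\{14,15,25\}$. Each of the coalitions $\{2,3\}$ and $\{3,4\}$ sees all of $M_F$. Each of $\{4,5\}$ and $\{1,5\}$ sees all of $M_{F'}$. Security therefore gives

$$2\le \mathsf H(Y_2\mid Y_3,Y_4)+\mathsf H(Y_1\mid Y_2,Y_3)\le\mathsf H(Y_B\mid M_F),$$

$$2\le \mathsf H(Y_1\mid Y_4,Y_5)+\mathsf H(Y_2\mid Y_1,Y_5)\le\mathsf H(Y_B\mid M_{F'}).$$

Since $Y_B$ determines $M_F$ and $M_{F'}$, adding these inequalities yields

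$$4\le\mathsf H(Y_B)+\mathsf H(Y_B\mid M_{\partial B})=\mathsf H(Y_B)+\mathsf H(Y_B\mid Y_3,Y_4,Y_5).$$

Let $\eta_i$ be the mean of $\mathsf H(Y_A)$ over all sets $A$ of size $i$. Averaging over relabelings gives $4\le\eta_2+\eta_5-\eta_3$. Security also gives $\eta_3-\eta_2\ge1$, so $\eta_5\ge5$. Given their sum, the inputs supply only 4 units of entropy. Hence $R_N\ge1$.

### B. Key Lemmas and Corollaries

The first lemma is the standard cut property of protocols (compare [12, Lemma 1]), with a dealer included. It does not use security.

**Lemma 1.** *In a correct protocol, for every nonempty $B\subsetneq[K]$,*

$$I(V_B;\,Z,V_{B^c}\mid Z_B,M_{\partial B})=0.\tag{5}$$

*Moreover, $W_k$ is a function of $Y_k$ for every $k$.*

*Proof.* The variables $\Omega=(W_B,N_B)$ and $\Omega'=(W_{B^c},N_{B^c},Z)$ are independent given $Z_B$. Consider the messages that cross the cut, in the order in which they are sent. Each is a function of $Z_B$, the earlier crossing messages, and just one of $\Omega,\Omega'$. Conditioning on such a function preserves conditional independence. So $\Omega$ and $\Omega'$ are independent given $(Z_B,M_{\partial B})$. Given these variables, $V_B$ is a function of $\Omega$, and $(Z,V_{B^c})$ is a function of $\Omega'$. This proves (5).

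Now take $B=\{k\}$. By correctness, $W_k=W_\Sigma-\sum_{j\ne k}W_j$ is a function of $V_{B^c}$. It is also a function of $V_B$, so (5) gives $H(W_k\mid Y_k)=0$. ∎

**Corollary 1.** *A correct and secure protocol has $R_X\ge1$ and $\mathsf H(M\mid Z)\le\Lambda$. For every proper pair,*

$$\mathsf H(Y_S\mid Y_C)\ge|S|.\tag{6}$$

*Proof.* By Lemma 1, $(M,Z)$ determines all inputs. Hence $KL\le H(M\mid Z)\le L_X$, and

$$H(M\mid Z,W_\Sigma)=H(M\mid Z)-L\le L_X-L.$$

Also $H(M\mid Z,W_\Sigma)\le H(W_{[K]},N_{[K]}\mid W_\Sigma)\le(K-1)L+L_N$. Finally, $Y_S$ determines $W_S$ and $V_C$ determines $(Y_C,W_\Sigma)$, so (3) implies (6). ∎

For $0\le x\le K-1$, choose uniformly a user $j$ and a set $C\not\ni j$ of size $K-1-x$. Thus $x$ users lie outside $C\cup\{j\}$. The set $C$ need not be a coalition. Define

$$g_x=\mathbb E\,\mathsf H(Y_j\mid Y_C),\qquad d_x=\mathbb E\,\mathsf H(Y_j\mid Y_C,Z),\qquad z_x=\mathbb E\,\mathsf I(Y_j;Z\mid Y_C).$$

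Then $g_x=d_x+z_x$. The chain rule along a random ordering of the users gives

$$\sum_xd_x=\mathsf H(M\mid Z)\le\Lambda,\qquad\sum_xz_x=\mathsf I(Y_{[K]};Z)\le R_Z.\tag{7}$$

The next lemma is a form of Han's inequality [18]. It says that the entropy per hidden link can only decrease as more links are revealed.

**Lemma 2.** *For $0\le y\le x\le K-1$ with $x\ge1$,*

$$d_y\le\frac yx\,d_x,\qquad g_y\le z_x+\frac yx\,d_x.$$

*Proof.* Fix $j$ and $C$, and let $U$ be the set of the other $x$ users. Put $\beta=\mathsf H(Z_j\mid Y_C)$, and for $k\in U$ put

$$c_k=\mathsf H\big(M_{jk}\mid (M_{jl})_{l\in U,\,l<k},Z_j,Y_C\big).$$

Then $\beta+\sum_{k\in U}c_k=\mathsf H(Y_j\mid Y_C)$. For $U'\subseteq U$, the chain rule gives

$$\mathsf H\big(Y_j\mid Y_{C\cup(U\setminus U')}\big)\le\beta+\sum_{k\in U'}c_k.$$

Average over the sets $U'$ of size $y$, and then over $(j,C)$. This gives $g_y\le\frac yxg_x+(1-\frac yx)\mathbb E\beta$. Since $Z_j$ is a function of both $Y_j$ and $Z$, we have $\mathbb E\beta\le z_x$, and the second inequality follows. Repeating the argument conditioned on $Z$ makes $\beta=0$ and gives the first. ∎

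In Example 1 without a dealer, Lemma 2 alone yields only $\eta_5\ge g_2+g_3+g_4\ge9/2$. The following lemma supplies the missing part.

**Lemma 3 (Staircase inequality).** *Partition $[K]$ into $A=\{u_1,\dots,u_h\}$, $B=\{v_1,\dots,v_r\}$ and $C$, where only $C$ may be empty. For integers $0\le\nu_1\le\dots\le\nu_r\le h$, define*

$$C_i=C\cup\{v_l:l>i\}\cup\{u_l:l\le\nu_i\},\qquad C_i'=C\cup\{v_l:l<i\}\cup\{u_l:l>\nu_i\}.$$

*In every correct protocol,*

$$\sum_{i=1}^r\Big[\mathsf H(Y_{v_i}\mid Y_{C_i})+\mathsf H(Y_{v_i}\mid Y_{C'_i})\Big]\le\mathsf H(Y_B\mid Y_C)+\mathsf I(Y_B;Z\mid Y_C)+\mathsf H(Y_B\mid Y_{A\cup C},Z).\tag{8}$$

*The inequality also holds with every term conditioned on $Z$, in which case the mutual information vanishes.*

*Proof.* Let $F$ be the set of links $\{v_m,u_l\}$ with $l\le\nu_m$. Let $F'$ be the set of remaining links between $A$ and $B$.

Every link $\{v_m,u_l\}\in F$ has an end in $C_i$. Indeed, either $m>i$, or $l\le\nu_m\le\nu_i$. Likewise, every link in $F'$ has an end in $C_i'$, since either $m<i$, or $l>\nu_m\ge\nu_i$. Hence

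$$\sum_i\mathsf H(Y_{v_i}\mid Y_{C_i})\le\sum_i\mathsf H\big(Y_{v_i}\mid(Y_{v_l})_{l>i},M_F,Y_C\big)=\mathsf H(Y_B\mid M_F,Y_C).$$

The chain rule in the opposite order bounds the other sum by $\mathsf H(Y_B\mid M_{F'},Y_C)$. Since $Y_B$ determines $M_F$ and $M_{F'}$, the left side of (8) is at most

$$2\mathsf H(Y_B\mid Y_C)-\mathsf H(M_F\mid Y_C)-\mathsf H(M_{F'}\mid Y_C)\le\mathsf H(Y_B\mid Y_C)+\mathsf H(Y_B\mid M_F,M_{F'},Y_C).$$

The variables $(M_F,M_{F'},Y_C)$ and $(M_{\partial B},Y_C)$ determine each other. So the last term is at most

$$\mathsf H(Z_B\mid Y_C)+\mathsf H(Y_B\mid Z_B,M_{\partial B},Y_C).$$

The first summand is at most $\mathsf I(Y_B;Z\mid Y_C)$. The second equals $\mathsf H(Y_B\mid Y_{A\cup C},Z)$ by (5), because $W_\Sigma$ and $Y_{A\cup C}$ are functions of $V_{B^c}$. Every step remains valid when conditioned on $Z$. ∎

With no dealer, $C=\emptyset$ and constant $\nu_i$, inequality (8) is a conditional form of the three-party inequality of [14]. Its averaged form in Example 1 resembles the cyclic inequalities for holographic entropy [19], with the direction reversed.

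### C. Converse Proof of Theorem 1

If $\tau=0$, then (4) follows from $R_X\ge1$, which implies $\Lambda\ge K-1$. Suppose that $\tau\ge1$, and set

$$r=K-s-t,\qquad h=s+r=K-t,\qquad n=s+2r=K-\tau+1\le K.$$

Let $D_1,D_2,D_3$ be the sums of $d_x$ over the ranges $0\le x<r$, $r\le x<h$ and $h\le x<n$, respectively. Let $D=D_1+D_2+D_3$. Let $E_2$ and $E_3$ be the sums of $z_x$ over the second and third ranges. Averaging (6) over the pairs with $|S|=s$ and $|C|=t$ gives

$$D_2+E_2=\sum_{x=r}^{h-1}g_x\ge s.\tag{9}$$

*Step 1: indices below $n$.* Fix $x$ with $r\le x<h$, and apply Lemma 3 with $\nu_i=x-r+i$. Exactly $x$ users lie outside $C_i'\cup\{v_i\}$, and exactly $n-1-x$ lie outside $C_i\cup\{v_i\}$. Averaging the two versions of (8) over all labelings gives

$$r(g_x+g_{n-1-x})\le D_1+D_3+2E_3,\qquad r(d_x+d_{n-1-x})\le D_1+D_3.$$

The map $x\mapsto n-1-x$ permutes the $s$ allowed values of $x$. Averaging over these values and using (9), we obtain

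$$2r\le D-D_2+2E_3,\qquad\frac{2r}sD_2\le D-D_2.$$

The second inequality says that $D_2\le sD/n$. Combining the first with (9), and using $n+s=2h$, gives

$$E_2+E_3\ge(s-D_2)+\Big(r-\frac{D-D_2}2\Big)=h-\frac{D+D_2}2\ge h-\frac hnD.\tag{10}$$

*Step 2: indices at least $n$.* Let $n\le x\le K-1$. Average the second inequality of Lemma 2 over $r\le y<h$. The mean of $y$ is $(n-1)/2$, so (9) gives

$$z_x\ge1-\frac{n-1}{2x}\,d_x.\tag{11}$$

*Step 3: summation.* Put $w_x=h/n$ for $x<n$, and $w_x=(n-1)/(2x)$ for $x\ge n$. We have $d_0=0$ by Lemma 2, and $h+K-n=s+t$. Thus (7), (10) and (11) give

$$R_Z\ge s+t-\sum_{x=1}^{K-1}w_xd_x.$$

The sequence $w_x$ is nonincreasing, because $h/n\ge1/2$. The sequence $d_x/x$ is nondecreasing by Lemma 2. Also,

$$\sum_xxw_x=\frac{h(n-1)}2+\frac{(K-n)(n-1)}2=\frac{(s+t)(n-1)}2.$$

Chebyshev's sum inequality with weights $x$ now yields

$$\sum_xw_xd_x\le\frac{\sum_xxw_x}{\sum_xx}\sum_xd_x\le\frac{(s+t)(n-1)}{K(K-1)}\,\Lambda.$$

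Since $n-1=K-\tau$, this proves the inequality in (4). For $R_N=0$ it gives $R_Z\ge(s+t)\tau/K>0$, so a seed does not suffice. ∎

**Remark 1.** For the threshold pattern, suppose that all messages are broadcast, or that all are sent in one simultaneous round. Then $R_Z\ge s+t$.

In both cases, $(Z_S,V_C)$ determines $W_S$ for every proper pair. For broadcasts, this follows from Lemma 1. For one round, choose $u\in C$ and apply Lemma 1 to the modified protocol in which only $u$ receives its messages and then announces the sum. By (3), it follows that $H(Z_S\mid Z_C)\ge sL$ whenever $|S|=s$ and $|C|=t$. The mean of $H(Z_j\mid Z_A)$ over $j\notin A$ is nonincreasing in $|A|$, so it is at least $L$ for $|A|\le t$. The chain rule then gives $H(Z)\ge(s+t)L$.

### D. Converse Proof of Theorem 3

Let $h=K-t$, and assume $K\le p+t$, so that $2\le h\le p$. We prove

$$\Lambda\ge(1-R_Z)\Lambda^\circ.\tag{12}$$

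We may assume $R_Z<1$. Order the links that touch $P$, and set $c_e=\mathsf H(M_e\mid(M_{e'})_{e'<e},Z)$. This adapts to links the chain-rule variables that [1] and [6] use for keys.

Let $(1-R_Z)a$ be the mean of $c_e$ over the links inside $P$. Let $(1-R_Z)b$ be its mean over $\partial P$, with $b=0$ if $p=K$. By Corollary 1,

$$\Lambda\ge(1-R_Z)\,\lambda(a,b),\qquad\text{where}\quad\lambda(a,b)=a\binom p2+bp(K-p).\tag{13}$$

For a proper pair, (6) and the chain rule give

$$\sum_{e:\,e\cap C=\emptyset}c_e\ge\mathsf H(Y_S\mid Y_C,Z)\ge|S|-R_Z\ge(1-R_Z)|S|.$$

Choose the complement of $C$ uniformly among the sets with $h-i$ users in $P$ and $i$ users outside $P$. For $i\ge1$ take $S=P\setminus C$, and for $i=0$ take this set less one user. Averaging gives

$$a\ge\frac2h,\qquad\frac{h-1-i}2\,a+ib\ge1\quad\text{for }1\le i\le\min\{K-p,\,h-1\}.$$

If $p=K$, the first constraint already gives $\lambda(a,b)\ge\Lambda^\circ$. Otherwise write $a=2/(h-1)+2\delta$. The constraint with index $i$ implies

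$$\frac{\lambda(a,b)}p\ge\frac{K-1}{h-1}+\delta\left(p-1-(K-p)\frac{h-1-i}i\right).$$

If $\delta\ge0$, take the largest allowed $i$. The coefficient of $\delta$ is then $p-1-(h-1-K+p)^+\ge0$. If $\delta<0$, take $i=1$. The bound is affine in $a$ on $[2/h,\,2/(h-1)]$, and its values at the endpoints are $(2K-p-1)/h$ and $(K-1)/(h-1)$. In both cases $\lambda(a,b)\ge\Lambda^\circ$, which proves (12).

Finally, $\Lambda^\circ\ge K$. Its first term is at least $2K-p-1\ge K$ if $p<K$, and equals $K(K-1)/h\ge K$ if $p=K$. Its second term is at least $(K-1)h/(h-1)\ge K$. When $R_N=0$ we have $\Lambda\le K-1$, so (12) forces $R_Z\ge1/K$. ∎

## V. Achievability Proofs

### A. Achievable Scheme of Example 2

Work over $\mathbb F_2$, and divide the inputs into blocks of two bits. The dealer gives a seed bit $y_{jk}^{(0)}$ to each of the six pairs of users. Label the links by

$$\mathbf f_{12}=\mathbf f_{34}=(1,0),\qquad\mathbf f_{13}=\mathbf f_{24}=(0,1),\qquad\mathbf f_{14}=\mathbf f_{23}=(1,1).$$

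In block $i$, user $k$ adds the mask $\sum_{j\ne k}y^{(i-1)}_{jk}\mathbf f_{jk}$ to its input. The four masks sum to zero.

The first masked bits are accumulated along the path $1\to2\to3\to4$, and the second along $3\to1\to4\to2$. The last user on each path broadcasts the total. Every link has now carried exactly one private bit, and we call this bit $y^{(i)}_{jk}$.

For a fixed seed, the inputs correspond bijectively to the private bits together with the sums. All these bits are therefore uniform, independent, and independent of the seed. An observer sees only one of the three links at another user $k$. The other two have linearly independent labels, so they supply a uniform mask for the next block of $W_k$. Section V-C shows that this protects all blocks jointly.

Each user sends one bit per input bit. The key has six bits for every even $L$, whereas the broadcast model needs $2L$ bits.

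### B. General Scheme

When the recycled messages cannot cover a whole block, we cover the rest with dealer keys, which we call *pads*. We use the following result of [1, Section V and Lemma 6]. For any pattern, over every sufficiently large finite field $\mathbb F$, there are a length $\ell_0$ and pads $\Pi_k\in\mathbb F^{\ell_0}$, generated from $R_{\rm bc}\ell_0$ uniform symbols, such that

$$\sum_k\Pi_k=0,\qquad\Pi_S\text{ is uniform given }\Pi_C\text{ for every proper pair.}\tag{14}$$

Only Theorem 2 with a positive key rate needs this result. For a threshold pattern, choose distinct $\xi_1,\dots,\xi_K\in\mathbb F$ and a uniform polynomial $\pi$ of degree less than $s+t$. Put $\Pi_k=\pi(\xi_k)/\prod_{j\ne k}(\xi_k-\xi_j)$. Any $s+t$ of these pads are independent and uniform. By Lagrange interpolation, their sum is the coefficient of degree $K-1$ in $\pi$, which is zero.

**Proposition 1.** *Let $P$ contain every security set, and let $p=|P|$. Let $a\ge2/p$, $b\ge a/2$ and $0<\alpha\le1$ be rational. Suppose that every proper pair, with remainder $U$, satisfies*

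$$\alpha\le a\,\frac{|S|-1}2+a\,|U\cap P|+b\,|U\setminus P|.\tag{15}$$

*Let $\lambda=\lambda(a,b)$ be as in (13). For all multiples $L$ of a fixed integer, there is a correct and secure protocol with*

$$L_X=(\lambda+1)L,\qquad L_N=(\lambda-K+1)L,\qquad L_Z=(1-\alpha)R_{\rm bc}L+O(1),$$

*where the $O(1)$ term does not depend on $L$.*

We group input symbols into elements of a large extension field $\mathbb F$ of $\mathbb F_q$. This preserves addition and all rates. Choose a block length $\ell$ such that $\ell/p$, $a\ell/2$, $b\ell$, $m=\alpha\ell$ and $(\ell-m)/\ell_0$ are integers. Assign each of the $\ell$ coordinates to a *collector* in $P$, with $\ell/p$ coordinates per collector.

Build a multigraph $\Gamma$ on $[K]$ as follows. For each coordinate, add a *data edge* from every other user to its collector. This places $2\ell/p$ edges on each link inside $P$, and $\ell/p$ on each link in $\partial P$. Then add arbitrarily oriented *fresh edges* to raise these numbers to $a\ell$ and $b\ell$. There are $\lambda\ell$ edges in total, of which $(K-1)\ell$ are data edges.

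Given labels $\mathbf f_e\in\mathbb F^m$ and edge symbols $y\in\mathbb F^\Gamma$, define

$$\phi_k(y)=\sum_{e\text{ leaving }k}y_e\mathbf f_e-\sum_{e\text{ entering }k}y_e\mathbf f_e.$$

These vectors sum to zero over $k$.

**Lemma 4.** *If $\mathbb F$ is large enough, the labels can be chosen so that the following holds for every proper pair. The map $y\mapsto(\phi_k(y))_{k\in S}$, restricted to vectors supported on edges that avoid $C$, is onto $\mathbb F^{m|S|}$.*

*Proof.* Fix a proper pair. Delete $C$, merge $U$ into one vertex $o$, and discard loops. Any two users of $S$ are joined by $a\ell$ edges. Each user of $S$ is joined to $o$ by $\mu\ell$ edges, where

$$\mu=a|U\cap P|+b|U\setminus P|\ge a/2.$$

Take $a\ell/2$ spanning stars centered at each user of $S$, and $(\mu-a/2)\ell$ spanning stars centered at $o$. They use exactly the available number of edges between each pair of vertices, so they can be chosen edge-disjoint. By (15), there are at least $m$ of them.

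For $i\le m$, label the edges of the $i$th star by the $i$th unit vector, and label all other edges by zero. The incidence matrix of a spanning tree, with the row of $o$ deleted, is nonsingular over every field. So the map is onto for these labels.

Consequently, for each proper pair, some minor of order $m|S|$ is a nonzero polynomial in the entries of the labels. The product of these finitely many polynomials is nonzero. Over a sufficiently large $\mathbb F$, it has a nonzero value. ∎

Fix such labels, and let the inputs consist of $J$ blocks. The dealer draws a uniform seed $y^{(0)}\in\mathbb F^\Gamma$ and gives each entry to the two ends of its edge. For each block $i$, it also deals independent pads $\Pi^{(i)}_k\in\mathbb F^{\ell-m}$ satisfying (14). Block $i$ proceeds as follows.

1. User $k$ computes the masked input
$$\widetilde W^{(i)}_k=W^{(i)}_k+\big(\phi_k(y^{(i-1)}),\ \Pi^{(i)}_k\big).\tag{16}$$
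2. On each data edge, the sender privately transmits the corresponding coordinate of its masked input. On each fresh edge, the sender privately transmits a new uniform symbol of local randomness. Together these symbols form $y^{(i)}$.
3. For each of its coordinates, a collector adds its own masked symbol to those it received and broadcasts the result.

The masks sum to zero, so the broadcasts form $W_\Sigma^{(i)}$, and the protocol is correct. Each block uses $(\lambda+1)\ell$ transmitted symbols, $(\lambda-K+1)\ell$ local random symbols and $(1-\alpha)R_{\rm bc}\ell$ key symbols. The seed adds $\lambda\ell$ key symbols once. These are the lengths claimed in Proposition 1.

The users could also draw and exchange the seed themselves at a cost independent of $L$. When $\alpha=1$, this removes the dealer entirely.

### C. Proof of Security

The masked input $\widetilde W_k^{(i)}$ is determined by $W_\Sigma^{(i)}$ and the entries of $y^{(i)}$ on the edges at $k$. Indeed, each of its coordinates is either sent on a data edge, or equals the sum minus the symbols that $k$ collected.

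For a fixed source key, the map

$$(W_{[K]},N_{[K]})\longmapsto\big(y^{(1)},\dots,y^{(J)},W_\Sigma\big)$$

is therefore injective by (16). Both sides have $(\lambda+1)\ell J$ symbols, so it is a bijection. Since the inputs are uniform, $y^{(0)},\dots,y^{(J)},W_\Sigma$ are jointly uniform and independent of all pads.

Fix a proper pair $(S,C)$. Let $Q$ consist of $W_\Sigma$, all pads of the users in $C$, and all symbols $y_e^{(i)}$, $0\le i\le J$, on edges that touch $C$. By the first observation and (16), $Q$ determines the inputs of $C$. It also contains their keys, local randomness and received messages. So $Q$ determines $V_C$.

For $1\le i\le J$, define

$$Q_i=\big(Q,\ y^{(i)},\dots,y^{(J)},\ \Pi^{(i+1)}_{[K]},\dots,\Pi^{(J)}_{[K]}\big).$$

This variable determines $\widetilde W_S^{(i)}$ and all inputs in the blocks after $i$. Given $Q_i$, the entries of $y^{(i-1)}$ on edges that avoid $C$ are still uniform. Independently of them, $\Pi^{(i)}_S$ is uniform by (14).

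By Lemma 4, the joint mask of $S$ in block $i$ is thus uniform given $Q_i$. Hence so is $W_S^{(i)}$. The chain rule, applied from the last block to the first, gives

$$H(W_S\mid V_C)\ge\sum_{i=1}^JH\big(W_S^{(i)}\mid Q,W_S^{(i+1)},\dots,W_S^{(J)}\big)\ge\sum_{i=1}^JH\big(W_S^{(i)}\mid Q_i\big)=|S|L.$$

This is (3), and Proposition 1 is proved. ∎

### D. Choice of Parameters

**Theorem 1.** Take $P=[K]$. For a rational $\lambda\ge K-1$, put $a=b=\lambda/\binom K2$. The right side of (15) is

$$\frac a2\big(2K-|S|-2|C|-1\big)\ge\frac{(K-\tau)\lambda}{K(K-1)}.$$

Let $\alpha$ be the smaller of this lower bound and 1. Letting $J\to\infty$ shows that

$$\Big(\frac{\lambda+1}K,\ (1-\alpha)(s+t),\ \lambda-K+1\Big)\in\mathcal R^*.$$

The closure of the set of triples that dominate these points is the region (4). If $\tau=0$, the choice $\lambda=K-1$ gives $\alpha=1$, so a seed suffices. ∎

**Theorem 2.** Take $a=2/p$ and $b=1/p$, where $p=|P|$. Then $\lambda=K-1$, and there are no fresh edges. The right side of (15) equals

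$$\frac{|S|-1+|U|+|U\cap P|}p=1-\frac{|C|+|(S\cup C)\cap P|+1-K}p.$$

So we may take $\alpha=1-(\kappa+1-K)^+/p$. The left side is at least $1/p$ for every proper pair, and hence $1-\alpha\le1-1/p$. If $\kappa\le K-1$, then $\alpha=1$ and a seed suffices. ∎

**Theorem 3.** If $K\ge p+t+1$, then $\kappa\le t+p\le K-1$, and Theorem 2 applies.

Otherwise, let $h=K-t\le p$. Every proper pair has $|S|+|U|\ge h$ and $|U|\ge1$. Therefore both choices

$$(a,b)=\Big(\frac2h,\frac2h\Big)\qquad\text{and}\qquad(a,b)=\Big(\frac2{h-1},\frac1{h-1}\Big)$$

satisfy the hypotheses of Proposition 1 with $\alpha=1$. The smaller of their two values of $\lambda$ is $\Lambda^\circ$. This matches (12) at $R_Z=0$. ∎

## VI. Discussion

With private links and interaction, the messages of an aggregation protocol can supply some or all of its future keys. This lowers the key rate of [1] for every pattern without increasing communication. For threshold and group patterns, we determined exactly when one seed can replace the entire stream of keys. For threshold patterns, we also found the complete rate region.

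Our schemes rely on the independence and uniformity of the inputs, which are part of the model of [1]. Like any scheme for that model, they may reveal joint information about sets of inputs outside $\boldsymbol{\mathcal S}$. They also use many rounds: $J$ blocks take $2J$ rounds, and the seed contributes $\lambda/J$ to the key rate. However, a block is needed only when its turn comes, so successive blocks can be successive aggregation tasks.

We have not determined the optimal region for arbitrary patterns, where Theorem 2 is only an achievability result. The trade-off between the key rate and a fixed number of rounds greater than one also remains open.
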